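# Optimal Conditioning Sets for Derivative Gaussian Processes on High-Dimensional Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Vecchia approximations predict from $m$ of the $n$ available inputs, usually the nearest neighbors of the target. We determine the resulting loss for Gaussian processes (GPs) with gradient observations. The setting is a fixed isotropic kernel, independent uniform inputs on the unit sphere, and dimension $d\to\infty$. Let $L=2\log(n/m)$, and suppose that $L\to\infty$ and $\log n=o(d)$. Recovering the component of degree $k+1$ at the target takes order $(dL)^k$ nearest neighbors, $d^k$ random points, or $(d/L)^k$ optimally chosen points. Nearest neighbors are therefore worse than random points, and enlarging the data set can increase their error.

For polynomial $n$, we find the exact limiting posterior variance of the nearest-neighbor set and of the best of all $\binom nm$ sets. For $k\ge2$, the optimum is attained on $k+1$ Chebyshev-spaced shells, ranging from nearly the closest to nearly the farthest inputs. For $k=1$, it is given by a rate–distortion formula. Finally, sets of dimension-free size approximate the exact posterior when $n\ll d$, but cannot do so when $n\gg d$ and $\log n=o(d)$.

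## 1 Introduction

Exact GP inference with $n$ gradients in $d$ dimensions is expensive, and local conditioning is a natural remedy. Seung and Katzfuss [1] showed that the gradients at $m$ inputs affect a target value only through $m^2$ directional derivatives. Their method, TERA, applies this reduction to the $m$ nearest neighbors and costs $O(dm^2+m^6)$ per target. Its only approximation is the restriction to those neighbors, as in Vecchia's construction [3].

The value of this approach depends on how large $m$ must be. The experiments in [1] succeed with $m$ near 20, and the authors caution that they have no general guarantee. The usual justification is the screening effect, by which nearby observations make distant ones redundant. The theory of screening keeps the dimension fixed. It does not say how many inputs to keep, or which ones, when $d$ is large.

We answer both questions for uniform inputs on a high-dimensional sphere. Place the target at the pole. Unless $n$ is exponential in $d$, all inputs lie near the equator, and prediction becomes extrapolation in one variable, the latitude. Extrapolation needs latitudes that are spread out. Nearest neighbors have almost identical latitudes, and they become more alike as $n$ grows.

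The main difficulty is to determine what an arbitrary selection rule can achieve. Such a rule can search through all $\binom nm$ subsets for accidental alignments. We control these alignments with a transport inequality. They improve the limit only at the quadratic stage, where we compute their effect exactly.

Within this model, we make three contributions.

- **Required size.** For subexponential $n$, we find the order of $m$ needed at every degree by nearest, random, and optimal sets (Theorem 1).
- **Exact optimum.** For polynomial $n$, we solve the best-subset problem asymptotically, including constants, and give explicit rules that attain the optimum (Theorem 2).
- **Dimension-free conditioning.** We identify regimes in which a bounded $m$ succeeds or fails (Theorem 3). Between the integer powers of $d$, boundedly many sums over all inputs recover the exact posterior at the target (Proposition 1).

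## 2 Related Work

**Screening and Vecchia approximations.** Screening is analyzed in [4], and accuracy guarantees for local conditioning appear in [5, 6]. These concern fixed dimension. For example, the conditioning size in [5] is of order $\log^d(n/\epsilon)$. Distant points and greedy selection are known to improve on nearest neighbors in applications [7, 8, 9]. To our knowledge, the high-dimensional thresholds and the best-subset limit have not been determined before. Our lower bounds allow all data at the selected inputs, so they also apply to methods that compress those data [1, 2].

**High-dimensional kernel regression.** With function values at all $n$ random inputs, kernel regression learns degree $k$ once $n\gg d^k$ [10], and the transition is described in [11]. Fisher et al. [12] study random features with finitely many gradient projections. Our statement about random sets is the gradient analogue of [10] and serves as a benchmark. The main results concern sets chosen for the target.

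**Ideas used in the proofs.** Extrapolating spherical averages goes back to Lévy; see [13]. The Chebyshev design for a leading coefficient is due to Kiefer and Wolfowitz [14]. We use Talagrand's transport inequality [15] in its Riemannian form [16]. The quadratic-stage rule combines greedy encoding for sparse regression codes [17] with Föllmer's drift [18]. Our bound on a sum of random tensors is a simple relative of the estimates in [19].

## 3 Preliminaries

### 3.1 Derivative GP Observation Model

Let $f$ be a centered GP on $\mathbb R^d$ with covariance
$$
\kappa(\|x-x'\|^2)=\int_0^\infty e^{-s\|x-x'\|^2/2}\,\pi(ds).
$$
Here $\pi$ is a nonzero finite measure on $(0,\infty)$ with a finite first moment, and it does not depend on $d$. This includes the squared exponential kernel and the Matérn kernels with $\nu>1$.

The inputs $x_1,\dots,x_n$ are independent and uniform on the unit sphere. The target is a fixed unit vector $e$. We observe
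$$
y_i=f(x_i)+\sigma_y\varepsilon_i^y,\qquad g_i=\nabla f(x_i)+\sigma_g\varepsilon_i^g\in\mathbb R^d,
$$
with independent standard Gaussian errors. The noise levels $\sigma_y,\sigma_g\ge0$ are fixed and may vanish.

For $S\subset[n]$, let $v(S)$ be the variance of $f(e)$ given the inputs and $(y_a,g_a)_{a\in S}$. Averaged over the observations, the KL divergence from the exact posterior of $f(e)$ to this conditional is
$$
\mathrm{KL}(S)=\tfrac12\log\frac{v(S)}{v([n])}.
$$

### 3.2 Polynomial Degrees

On the sphere, the covariance is $\xi(x\cdot x')$, where
$$
\xi(t)=\kappa(2-2t)=\sum_{p\ge0}a_pt^p,\qquad a_p=\int e^{-s}\frac{s^p}{p!}\,\pi(ds)>0.
$$
Thus $f$ restricts to a sum of independent homogeneous polynomials $f_p$ with variances $a_p$. Define
$$
R_k=\sum_{p>k}a_p,\qquad \gamma_k=\sigma_g^2+\sum_{p\ge k}p\,a_p<\infty.
$$
The quantity $R_k$ is the variance left after the degrees up to $k$ have been recovered. The quantity $\gamma_k$ is the effective noise in a tangential derivative when degrees $k$ and above remain unresolved.

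### 3.3 Conditioning Sets

Write $x_i=t_ie+\sqrt{1-t_i^2}\,u_i$, and call $t_i$ the *latitude*. The directions $u_i$ are uniform on the unit sphere of $e^\perp$ and independent of the latitudes. We compare three variances:

- $v_{\rm near}$ uses the $m$ nearest neighbors of $e$. By [1], this is the predictive variance of TERA.
- $v_{\rm rand}$ uses $m$ inputs chosen at random.
- $v_{\rm opt}=\min_{|S|=m}v(S)$.

Throughout,
$$
L=2\log(n/m),\qquad \tau=\sqrt{L/d}.
$$
Limits are taken as $d\to\infty$, and $a\ll b$ means $a/b\to0$.

## 4 Results

All proofs are in Appendix A.

### 4.1 Required Conditioning Size

**Theorem 1 (Three thresholds).** *Fix $k\ge1$ and assume $\log n=o(d)$. For the nearest and optimal rules, assume also that $n/m\to\infty$. Put*
$$
M_{\rm near}=(dL)^k,\qquad M_{\rm rand}=d^k,\qquad M_{\rm opt}=(d/L)^k.
$$
*For each of the three rules,*
$$
m\ll M\ \Longrightarrow\ v\ge R_k-o_P(1),\qquad\quad m\gg M\ \Longrightarrow\ \mathbb Ev\le R_{k+1}+o(1).
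$$
*If only function values are observed, the same holds with $R_{k-1},R_k$ in place of $R_k,R_{k+1}$.*

For example, when $n=\lceil e^{\sqrt d}\rceil$, the three thresholds have orders $d^{3k/2}$, $d^k$ and $d^{k/2}$.

The theorem also shows that more data can hurt. Take $d\ll m\ll d\log d$. With $n=m$, the nearest-neighbor variance tends to $R_2$. With $n=d^2$, it is at least $R_2+a_2-o_P(1)$.

**Corollary 1 (Posterior fidelity).** *Let $n=\lfloor d^\beta\rfloor$ with $1\le k<\beta<k+1$. For nearest, random and optimal sets, $\mathrm{KL}(S)\to0$ in probability if $m$ is of larger order than, respectively,*
$$
(d\log d)^k,\qquad d^k,\qquad (d/\log d)^k.
$$
*If $m$ is of smaller order, then $\mathrm{KL}(S)\ge\frac12\log(R_k/R_{k+1})-o_P(1)$.*

### 4.2 Exact Limits and Optimal Sets

The *Chebyshev rule* of order $k$ uses the latitudes $\tau\cos(i\pi/k)$ for $i=0,\dots,k$. Up to rounding, it takes the $m/k$ inputs closest to each interior latitude and the $m/(2k)$ inputs closest to each of the two end latitudes.

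**Theorem 2 (Exact variances).** *Let $n$ be at most polynomial in $d$, let $n/m\to\infty$, and fix $\alpha\in(0,\infty)$. The following limits hold in probability.*

*(a) If $k\ge1$ and $m/(dL)^k\to\alpha$, then*
$$
v_{\rm near}\to R_{k+1}+\left(\frac1{a_{k+1}}+\frac{\alpha\,((k+1)!)^2}{\gamma_{k+2}}\right)^{-1}.
$$

*(b) If $k\ge2$ and $m/(d/L)^k\to\alpha$, then*
$$
v_{\rm opt}\to R_{k+1}+\left(\frac1{a_{k+1}}+\frac{\alpha\,(k+1)^2}{4^{k-1}\gamma_{k+1}}\right)^{-1},
$$
*and the Chebyshev rule attains this limit.*

*(c) If $m/(d/L)\to\alpha$, then*
$$
v_{\rm opt}\to R_2+\min\big\{\Psi(r,\lambda):\ 0\le r<1,\ \lambda>0,\ \lambda-1-\log(\lambda(1-r))\le\alpha\big\},
$$
*where*
$$
\Psi(r,\lambda)=(1-r)^2a_2+\frac{2r(1-r)}{1/a_2+2\lambda/\gamma_3}+\frac{r^2}{1/a_2+4\lambda/\gamma_3}.
$$

In part (b), exhaustive search over all subsets gains nothing over a rule that looks only at distances to the target.

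In part (c), the directions $u_i$ matter as well. The parameter $r$ is the squared length of the projection of $e$ onto the span of the selected inputs, and $r\lambda$ is the sum of their squared latitudes. The constraint says that such a configuration must be likely enough to occur among $\binom nm$ subsets. Appendix A.6 gives a one-pass greedy rule that comes arbitrarily close to the minimum.

### 4.3 Dimension-Free Conditioning and Computational Complexity

**Theorem 3 (Three sample-size regimes).**

*(a) If $n\ll d$ and $m\le n$ is fixed, every set of size $m$ has $\mathrm{KL}(S)\le C/m+o_P(1)$. The constant $C$ depends only on the kernel and noise levels.*

*(b) If $n\gg d$ and $\log n=o(d)$, every set of size $m\ll d/\log n$ has $\mathrm{KL}(S)\ge\frac12\log(R_1/R_2)-o_P(1)$.*

*(c) Let $n=\lceil e^{cd}\rceil$ with $c>0$. For every $\epsilon>0$, some $m$ independent of $d$ gives $v_{\rm opt}\le\epsilon+o_P(1)$. For every polynomially bounded $m$, there is a $c'>0$ with $v_{\rm near}\ge c'-o_P(1)$.*

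Part (a) supports the use of small conditioning sets when there are far fewer inputs than dimensions. In the setting of Corollary 1, however, nearest-neighbor conditioning needs $m\gg d$ to match the exact posterior. The $m^2$ reduced gradients then outnumber the $md$ original coordinates.

A dimension-free solve is still possible if observations are pooled. Let
$$
\psi_i=\frac{(e-t_ix_i)\cdot g_i}{1-t_i^2}
$$
be the observed derivative with respect to latitude.

**Proposition 1 (Pooled reduction).** *Let $k\ge1$ and $d^k\ll n\ll d^{k+1}$. Condition $f(e)$ only on the $k+2$ statistics*
$$
\sum_{i=1}^ny_i,\qquad \sum_{i=1}^nt_i^{\,j}\psi_i\quad(0\le j\le k).
$$
*The KL divergence from the exact posterior, averaged over the observations, tends to zero in probability.*

These sums take $O(nd)$ time to form, the same as a brute-force neighbor search. The proof also gives an explicit combination of them with asymptotically optimal mean squared error.

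### 4.4 Discussion and Limitations

The results are asymptotic, and convergence can be slow because $L$ may be only logarithmic. The kernel and noise levels are known and fixed. Selection may use all inputs, but not the responses. Data of low intrinsic dimension are outside the model, so nothing here contradicts the molecular experiments in [1].

The exact constants and the ranking of nearest against random sets are proved only for the sphere. The basic obstruction is more general. If both noise levels are positive, then for arbitrary inputs and a unit target,
$$
\sum_{a\in S}(x_a\cdot e)^{2k}\to0\quad\Longrightarrow\quad v(S)\ge R_k-o(1)
$$
(Appendix A.4). This covers every set of size $m\ll(d/\log n)^k$ for isotropic Gaussian inputs or uniform inputs on a centered cube, scaled to unit mean squared norm.

## 5 Conclusions

On a high-dimensional sphere, a good conditioning set must contain a wide range of distances to the target. Nearest neighbors have a narrow range and lose to random points. For polynomial sample sizes, Chebyshev shells are optimal beyond the quadratic stage, and a greedy rule approaches the optimum at that stage. Once $n\gg d$, and as long as $n$ is subexponential, even the best set must grow with the dimension to match the exact posterior.

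## Appendix A. Proofs for Section 4

Constants never depend on $d$. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability. Tensor norms are Frobenius norms unless marked otherwise.

### A.1 Latitudes

A latitude has density proportional to $(1-t^2)^{(d-3)/2}$. It satisfies $P(t>s)\le e^{-ds^2/2}$, and $\log P(t>s)\sim-ds^2/2$ for $d^{-1/2}\ll s\ll1$. By a union bound, all $|t_i|$, $|u_i\cdot u_j|$ and $|x_i\cdot x_j|$ with $i\ne j$ are $O(\sqrt{\log n/d})$.

If $L\to\infty$, then for any polynomial $Q$, uniformly over $|S|=m$,
$$
\sum_{a\in S}Q(t_a/\tau)^2\le m\Big(\max_{[-1,1]}Q^2+o(1)\Big).\tag{1}
$$
Indeed, with $q=\deg Q$, the excess is at most $C\sum_{i\le n}(|t_i/\tau|^{2q}-1)_+$. Its mean is at most $Cn\int_1^\infty z^{2q-1}e^{-Lz^2/2}dz=O(m/L)$.

Under the assumptions of Theorem 1, each of our three explicit rules selects latitudes $t_a=t_0+\Delta z_a$ with $t_0,\Delta\to0$. The empirical moments of the $z_a$ are $O(1)$. If $m\to\infty$, they converge to those of a law $\mu$. Let $N_k$ be the squared norm of the monic orthogonal polynomial of degree $k$ for $\mu$.

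| Rule | $t_0$ | $\Delta$ | $\mu$ | $N_k$ |
|---|---|---|---|---|
| nearest | $\sim\tau$ | $\sim(dL)^{-1/2}$ | exponential | $(k!)^2$ |
| random | $0$ | $d^{-1/2}$ | normal | $k!$ |
| Chebyshev | $0$ | $\tau$ | weighted nodes $\cos(i\pi/k)$ | $4^{1-k}$ |

For the first row, let $t_0$ be the $(m+1)$st largest latitude, and set $\Delta=(1-t_0^2)/((d-3)t_0)$. The tail estimate gives $t_0\sim\tau$. Given $t_0$, the $z_a$ are independent with density proportional to $e^{-z-r(z)}$ on $z>0$. Here $r\ge0$ by log-concavity, and $r(z)=O(d\Delta^2z^2)\to0$ for fixed $z$. Dominated convergence gives the moments, and $\max z_a=O(1+\log m)$.

The second row is standard. For the third, every fixed neighborhood of a node contains far more than $m$ of the values $t_i/\tau$. The Chebyshev polynomial $T_k$ equals $\pm1$ at the nodes and is orthogonal there to all lower degrees. This gives $N_k=4^{1-k}$.

### A.2 Lower Bounds from Test Functions

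Represent $f$ by a standard Gaussian over the Hilbert space $\bigoplus_pL^2(\pi)\otimes\mathrm{Sym}^p(\mathbb R^d)$, with features
$$
\phi(x)=\Big(\sqrt{s^p/p!}\;e^{-s\|x\|^2/2}\,x^{\otimes p}\Big)_{p\ge0}.
$$
For an element $h$ of this space, write $h(x)=\langle h,\phi(x)\rangle$.

Given a polynomial $H(x)=\sum_{i\le p}\langle H_i,x^{\otimes i}\rangle$ with symmetric $H_i$, define
$$
[H]_p=\sum_{i\le p}\chi_{p,i}\otimes H_i,\qquad \chi_{p,i}(s)=\frac{s^pe^{-s/2}}{a_p\,p!}\sqrt{\frac{i!}{s^i}}.
$$
Then $\|\chi_{p,p}\|^2=1/a_p$, and the other $\chi_{p,i}$ have finite norms independent of $d$. The associated function is $\Lambda_p(x)H(x)$, where
$$
\Lambda_p(x)=\frac1{a_p}\int\frac{s^p}{p!}e^{-s(1+\|x\|^2)/2}\,\pi(ds).
$$
The factor $\Lambda_p$ equals one on the sphere. Both it and its gradient are bounded on $\mathbb R^d$, uniformly in $d$.

A *test pair* $(h,\varepsilon)$ has *cost* $\|h\|^2+\|\varepsilon\|^2$ and *data vector*
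$$
\big(h(x_a)+\sigma_y\varepsilon_a^y,\ \nabla h(x_a)+\sigma_g\varepsilon_a^g\big)_{a\in S}.
$$

**Lemma 1.** *Suppose the latitudes in $S$ stay away from $\pm1$. Suppose also that $m\rho^{q-1}\to0$ for a fixed integer $q\ge2$, where $\rho=\max_{a\ne b}|u_a\cdot u_b|$. Every test pair with bounded cost and data vector of norm $o(1)$ satisfies*
$$
v(S)\ge2h(e)-\mathrm{cost}-o(1).
$$

*Proof.* The variance $v(S)$ is the squared norm of the projection of $(\phi(e),0)$ onto the pairs with zero data vector. The inequality therefore holds exactly for such pairs. It remains to show that every data vector is produced by an element whose norm is at most a constant times its own.

Prescribe a value and gradient at $x_a$. Since $u_a\cdot x_a$ is bounded below, they are matched by $[(u_a\cdot x)^q\ell_a(x)]_{q+1}$ for an affine function $\ell_a$ with coefficients of comparable size. For unit data, this element has value and gradient $O(\rho^{q-1})$ at each other input. Its inner product with the corresponding element for $b\ne a$ is also $O(\rho^{q-1})$.

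Summing over $a$ gives a bounded linear map that reproduces the data up to an operator of norm $O(m\rho^{q-1})$. A Neumann series removes this error. ∎

The hypothesis holds for nearest or random sets of polynomial size, because their $u_a$ are independent and uniform. Under the assumptions of Theorem 1, it also holds for arbitrary sets with $m=O(\tau^{-2k})$, because then
$$
\rho^2=O(\log n/d)=O\big((L+\log(d/L))/d\big)=O(\tau).
$$

### A.3 Upper Bounds from Extrapolation

**Lemma 2.** *Use one of the three rules in the table, and suppose $m\Delta^{2k}\to\alpha\in(0,\infty]$. If $j\ge0$ is an integer with $m\gg d^j$, then*
$$
\mathbb Ev(S)\le R_{k+1}+\left(\frac1{a_{k+1}}+\frac{\alpha(k+1)^2N_k}{\gamma_{j+2}}\right)^{-1}+o(1).
$$

*Proof.* Condition on the latitudes and on $S$. The selected $u_a$ remain independent and uniform. Write $f(t,u)$ for $f$ in these coordinates, and let $F(t)$ be its average over $u$.

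*Covariance of the averages.* We have $\mathrm{Cov}(f(e),F(t))=\xi(t)$. With $U=u\cdot u'$ for independent uniform $u,u'$,
$$
\mathrm{Cov}(F(t),F(t'))=\mathbb E\,\xi\Big(tt'+\sqrt{(1-t^2)(1-t'^2)}\,U\Big)\to\xi(tt').\tag{2}
$$
The convergence holds with all derivatives, uniformly on $[-\frac12,\frac12]^2$. To see this, note that $U\to0$ and that the argument of $\xi$ is at distance at least $\frac34(1-|U|)$ from $\pm1$. Moreover, $|\xi^{(i)}(x)|\le C_i(1-|x|)^{-i}$, and every fixed power of $(1-|U|)^{-1}$ is uniformly integrable for large $d$.

*A control variate.* If $j\ge1$, set aside $m'$ selected points, where $d^j\ll m'\ll m$. Let $Z$ be the reproducing kernel of the spherical harmonics in $u$ of degrees $1,\dots,j$. Using these points, define
$$
\widehat\Gamma(u)=\frac1{m'}\sum_b\psi_bZ(u,u_b).
$$
If $j=0$, put $\widehat\Gamma=0$. In either case, $\widehat\Gamma$ has mean zero over $u$.

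The field $\Gamma(u)=\partial_tf(0,u)$ has covariance $\sum_ppa_p(u\cdot u')^{p-1}$. As $t\to0$, $\partial_tf(t,u)\to\Gamma(u)$ in mean square, uniformly in $d$. The integrated sampling variance of $\widehat\Gamma$ is $O(Z(u,u)/m')=O(d^j/m')=o(1)$. Hence $\widehat\Gamma$ approaches the projection of $\Gamma$ onto degrees $1,\dots,j$. Uniformly over the remaining points,
$$
\mathbb E\,\mathrm{Var}\big(\psi_a-\widehat\Gamma(u_a)\mid f,\widehat\Gamma\big)\le\gamma_{j+2}+o(1).\tag{3}
$$
Removing $o(m)$ points does not change the limiting moments of the $z_a$. We continue to write $m$ for the number that remain.

*The weights.* Let $\widehat P_i$ be the monic orthogonal polynomials of the empirical law of the $z_a$, with squared norms $\widehat N_i$. For smooth $H$ and $i\le k$, Taylor's formula gives
$$
D_iH:=\frac{\sum_a\widehat P_i(z_a)H(t_a)}{m\Delta^i\widehat N_i}=\frac{H^{(i)}(t_0)}{i!}+O(\Delta\|H\|_{C^{i+1}}).
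$$
For $\theta\in[0,1]$, define weights $\omega_a$ by
$$
\Phi H:=D_0H+\sum_{i=0}^{k-1}\frac{D_iH'}{i+1}+\theta\,\frac{D_kH'}{k+1}=\frac1m\sum_aH(t_a)+\sum_a\omega_aH'(t_a).
$$
Orthogonality gives $\|\omega\|^2\to\theta^2/(\alpha(k+1)^2N_k)$. The functional $\Phi$ converges in the dual of $C^{k+2}$. Its limit sends $t^p$ to $1$ for $p\le k$, to $\theta$ for $p=k+1$, and to $0$ otherwise. By (2),
$$
\mathbb E(f(e)-\Phi F)^2\to R_{k+1}+a_{k+1}(1-\theta)^2.
$$

*The predictor.* Predict $f(e)$ by
$$
\frac1m\sum_ay_a+\sum_a\omega_a\big(\psi_a-\widehat\Gamma(u_a)\big).
$$
Given $f$ and $\widehat\Gamma$, this is a sum of independent terms with total mean $\Phi F$. By (3), its expected conditional variance is at most $\gamma_{j+2}\|\omega\|^2+o(1)$. Add the two errors and minimize over $\theta$. ∎

### A.4 Proofs of Theorem 1, Corollary 1 and Proposition 1

*Theorem 1.* The upper bounds follow from Lemma 2 with $\alpha=\infty$ and $j=0$. For $v_{\rm opt}$, use the Chebyshev rule.

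For the lower bounds, write $t=x\cdot e$ and use
$$
h=\sum_{p=k+1}^Ja_p\,[(t-t_0)^p]_p.\tag{4}
$$
For the optimal set, take $t_0=0$ and $\Delta=\tau$, and apply (1). In every case, the squared norm of the data vector is $O(m\Delta^{2k})=o(1)$. Both $h(e)$ and $\|h\|^2$ tend to $\sum_{p=k+1}^Ja_p$. Apply Lemma 1 and let $J\to\infty$.

With function values alone, start the sum (4) at $p=k$. For the upper bound, use $\Phi=\sum_{i\le k}D_i$, whose weights have squared norm $O(1/(m\Delta^{2k}))=o(1)$.

For the implication in Section 4.4, use (4) with $t_0=0$. Its data vector has norm $o(1)$, so positive noise cancels it at cost $o(1)$. ∎

*Corollary 1 and Proposition 1.* Let $d^k\ll n\ll d^{k+1}$. Apply Theorem 1 to the random rule with $m=n$, at orders $k$ and $k+1$. A lower bound in probability and a matching upper bound in mean imply convergence in probability, so $v([n])\to R_{k+1}$.

In the corollary, $L\asymp\log d$ whenever $m\le d^{\beta-\epsilon}$. Theorem 1 and monotonicity in $m$ give the claims.

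For the proposition, take the predictor of Lemma 2 with $m=n$, $j=0$ and $\theta=1$. It is a linear combination of the stated sums, and its mean squared error tends to $R_{k+1}$. ∎

### A.5 Proof of Theorem 2(a) and (b)

The next lemma shows that the unresolved degrees act as independent noise against evenly spread weights, however the set is selected.

**Lemma 3.** *Let $n$ be polynomially bounded, let $L,m\to\infty$, and suppose $mL=o(d^{j_0})$ for an integer $j_0\ge2$. Let $S$ be chosen by any rule. Let $(\omega_a)_{a\in S}$ be determined by $S$ and the latitudes, with*
$$
\|\omega\|=O(1),\qquad w:=\max_a|\omega_a|\le(\log d)^{O(1)}/\sqrt m.
$$
*Let $z=e$. Alternatively, if $m=o(d)$, let $z$ be any bounded vector with $|z\cdot x_a|\le C|t_a|$ on $S$.*

*For every $\eta>0$, some test pair has data vector within $o(1)$ of $(0,\omega_az)_{a\in S}$ and cost at most*
$$
(1+\eta)\,\|\omega\|^2\|z\|^2/\gamma_{j_0+1}+o(1).
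$$
*Its function has only degrees $p>j_0$, with tensors orthogonal to $e^{\otimes p}$.*

*Proof.* **Step 1: removing the selection.** With probability at least $1-e^{-m}$, the realized set has conditional probability at least $e^{-m}/\binom nm$ given the latitudes. Condition on the latitudes and on such a set. The law of $(u_a)_{a\in S}$ then has relative entropy at most $\log\binom nm+m=O(mL)$ with respect to the product of uniform laws.

On a product of copies of $S^{d-2}$, the transport inequality states that $W_2^2\le2D/(d-3)$ for a law of relative entropy $D$ [16]. There are therefore independent uniform $\tilde u_a$ with
$$
\mathbb E\sum_a\|u_a-\tilde u_a\|^2=O(m\tau^2).\tag{5}
$$
Under this conditioning, the weights $\omega_a$ are deterministic.

**Step 2: an approximate interpolant.** Fix $j\ge j_0$. Let $q_j$ be the Gegenbauer polynomial of degree $j$ for $S^{d-2}$, normalized by $q_j(1)=1$. We use the standard facts
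$$
\mathbb Eq_j(u\cdot\tilde u_a)=0,\qquad \mathbb Eq_j(u\cdot\tilde u_a)^2=O(d^{-j}),\qquad |q_j(s)|\le C(|s|+d^{-1/2})^j.
$$
The leading coefficient of $q_j$ is $c_j=1+O(1/d)$.

Let $B_a$ be $c_j$ times the traceless part of $\tilde u_a^{\otimes j}$, as a tensor over $e^\perp$. Then $\langle B_a,u^{\otimes j}\rangle=q_j(u\cdot\tilde u_a)$ for unit $u\perp e$, and $\langle B_a,B_b\rangle=c_jq_j(\tilde u_a\cdot\tilde u_b)$. Put
$$
B=\sum_a\omega_aB_a,\qquad G_j(x)=\langle B,x^{\otimes j}\rangle.
$$
By independence,
$$
\mathbb E\sum_b(G_j(\tilde u_b)-\omega_b)^2=O(m/d^j)=o(1).\tag{6}
$$
Consequently, $\|B\|^2=c_j\sum_b\omega_bG_j(\tilde u_b)=\|\omega\|^2+o(1)$.

**Step 3: a uniform gradient bound.** We claim that
$$
\sup_{\|x\|\le1}\|\nabla G_j(x)\|=O\big(d^{(1-j)/2}+wd^{1/3}\big).\tag{7}
$$
By polarization, it suffices to bound $|G_j|$ on a net of the equator with $e^{O(d)}$ points.

At a net point $u$, first take the terms with $|u\cdot\tilde u_a|\le d^{-1/3}$. They are bounded by $Cwd^{-2/3}$, have total variance $O(d^{-j})$, and have superpolynomially small means. Bernstein's inequality and a union bound over the net give (7) for their sum.

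For the other terms, use the usual operator-norm bound for matrices with independent sub-Gaussian rows. It has failure probability $e^{-cd}$, and there are only $e^{o(d)}$ collections of at most $d^{3/4}$ of the $\tilde u_a$. With high probability, all these collections have Gram matrices of norm at most $C$. It follows that fewer than $d^{3/4}$ indices satisfy $|u\cdot\tilde u_a|>d^{-1/3}$, and that their squared inner products sum to at most $C$. Since $j\ge2$, these terms contribute $O(w)$. This proves (7).

The assumptions now give
$$
m\tau^2\sup\|\nabla G_j\|^2=O\big(mL/d^j+mw^2Ld^{-1/3}\big)=o(1).
$$
Combine this with (1), (5), (6) and the identity $G_j(x_a)=(1-t_a^2)^{j/2}G_j(u_a)$. We obtain
$$
\sum_a(G_j(x_a)-\omega_a)^2=o(1),\qquad \sum_at_a^2\|\nabla G_j(x_a)\|^2=o(1).\tag{8}
$$

**Step 4: assembling the pair.** By (8), the element $h_{j+1}=[(z\cdot x)G_j(x)]_{j+1}$ has data vector within $o(1)$ of $(0,\omega_az)_a$. Its tensor is orthogonal to $e^{\otimes(j+1)}$. Writing $B(z)$ for the contraction of $B$ with $z$,
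$$
\|h_{j+1}\|^2=\frac{\|z\|^2\|B\|^2+j\|B(z)\|^2}{(j+1)a_{j+1}}.
$$

If $z=e$, then $B(z)=0$. If $m=o(d)$, then $B$ is within $O(\sqrt{m/d})$ of $\sum_a\omega_a\tilde u_a^{\otimes j}$, because $\|B_a-\tilde u_a^{\otimes j}\|^2=c_j-1$. The Gram matrix of the $\tilde u_a$ has bounded operator norm, and so do its entrywise powers. The contraction of the latter tensor with $z$ therefore has norm $O(w)$. In both cases, $\|B(z)\|=o(1)$.

Finally, put $\gamma=\sigma_g^2+\sum_{p=j_0+1}^Jpa_p$ and take
$$
h=\sum_{p=j_0+1}^J\frac{pa_p}{\gamma}h_p,\qquad \varepsilon_a^g=\frac{\sigma_g\omega_az}{\gamma},\qquad \varepsilon_a^y=0.
$$
This pair has the required data and cost $\|\omega\|^2\|z\|^2/\gamma+o(1)$. Choose $J$ large. ∎

*Proof of (a) and (b).* The upper bounds in mean follow from Lemma 2. Use $j=k$ for nearest neighbors and $j=k-1$ for the Chebyshev rule.

For the lower bound in (a), let $P$ be the monic Laguerre polynomial of degree $k$, and take $t_0,\Delta$ from the table. In (b), let $S$ be an optimal set, and take $P=2^{1-k}T_k$, $t_0=0$ and $\Delta=\tau$. Let $Q$ be an antiderivative of $(k+1)P$, and put
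$$
h^{(1)}=\theta\,\big[\Delta^{k+1}Q((t-t_0)/\Delta)\big]_{k+1}.
$$
The polynomial in brackets is $t^{k+1}$ plus lower terms with vanishing coefficients. Thus $h^{(1)}(e)\to\theta$ and $\|h^{(1)}\|^2\to\theta^2/a_{k+1}$. Its data vector is within $o(1)$ of $(0,\omega_ae)_a$, where
$$
\omega_a=\theta(k+1)\Delta^kP(z_a),\qquad \|\omega\|^2\le\theta^2\alpha(k+1)^2N_k+o(1).
$$
In (b), the last inequality follows from (1), with $N_k=4^{1-k}$. In both cases, $\max|z_a|$ is at most polylogarithmic.

Apply Lemma 3 with $z=e$, taking $j_0=k+1$ in (a) and $j_0=k$ in (b). In (b), the condition $mL=o(d^k)$ holds precisely because $k\ge2$. Subtract the resulting pair from $(h^{(1)},0)$. Then add (4), with its sum starting at $p=k+2$.

The total data vector is $o(1)$, and the three pieces are asymptotically orthogonal. Lemma 1, followed by $J\to\infty$ and $\eta\to0$, gives
$$
v(S)\ge R_{k+1}+2\theta-\theta^2\left(\frac1{a_{k+1}}+\frac{\alpha(k+1)^2N_k}{\gamma_{j_0+1}}\right)-o(1).
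$$
Maximizing over $\theta$ matches the upper bound. ∎

### A.6 Proof of Theorem 2(c)

Put $A=r\lambda$ and $b=(1-r)\lambda$. The constraint becomes
$$
I(A,b):=A+b-1-\log b\le\alpha,\qquad A\ge0,
$$
which defines a compact convex set with nonempty interior.

**Lower bound.** Generate the inputs by normalizing standard Gaussian vectors. Their squared lengths are $d(1+o(1))$ uniformly. For a fixed set $S$, let $\zeta\in\mathbb R^m$ contain their coordinates along $e$, and let $M$ be the Gram matrix of their remaining coordinates. Define
$$
A=\frac{\|\zeta\|^2}{d},\qquad b=\frac{\|\zeta\|^2}{d\,\zeta^\top M^{-1}\zeta}.
$$
Then $dA$ and $db$ are independent chi-square variables with $m$ and $d-m$ degrees of freedom.

Let $e_1$ be the projection of $e$ onto the span of the selected inputs, and put $e_0=e-e_1$. The Sherman–Morrison formula gives $\|e_1\|^2=A/(A+b)=r$. Also, $\sum_at_a^2=(1+o(1))A$.

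Since $m=o(d)$, the chi-square Chernoff bounds give, for each $\epsilon>0$,
$$
P\big(I(A,b)\ge\alpha+\epsilon\big)\le e^{-(\alpha+\epsilon-o(1))d/2}.
$$
There are at most $e^{(\alpha+o(1))d/2}$ sets. Hence $I(A,b)\le\alpha+o(1)$ for all of them simultaneously.

For an optimal set, put $\theta_i=(1/a_2+2i\lambda/\gamma_3)^{-1}$ and use $[x^\top Qx]_2$, where
$$
Q=\theta_0e_0e_0^\top+\theta_1(e_0e_1^\top+e_1e_0^\top)+\theta_2e_1e_1^\top.
$$
The values of $x^\top Qx$ on $S$ are $\theta_2t_a^2$, which are negligible. Its gradients are $t_az$, with $z=2(\theta_1e_0+\theta_2e_1)$ and $z\cdot x_a=2\theta_2t_a$.

Cancel these data by Lemma 3, with $j_0=2$ and $\omega_a=t_a$. Add (4) with $t_0=0$, starting at $p=3$. Lemma 1 gives
$$
v_{\rm opt}\ge R_2+2e^\top Qe-\frac{\|Q\|^2}{a_2}-\frac{r\lambda\|z\|^2}{\gamma_3}-o(1)=R_2+\Psi(r,\lambda)-o(1).
$$
Continuity and compactness complete the lower bound.

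**The selection rule.** It suffices to treat $A,b>0$ with $I(A,b)<\alpha$. For $s\in[0,1]$, define
$$
c(s)=\frac{b-1}{1+(b-1)s},\qquad \varrho(s)=s(1+(b-1)s),\qquad V(s)^2=A+c(s)^2\varrho(s).
$$
Then $\varrho'=1+2c\varrho$, $\varrho(1)=b$, and $\int_0^1V^2=I(A,b)$.

Form $m$ disjoint batches of $\lfloor n/m\rfloor$ inputs. Start with $s=0$ and $\nu=0\in\mathbb R^d$, and write $\nu^\perp$ for the part of $\nu$ orthogonal to $e$. Repeat the following until $s$ reaches one.

1. Set $|w_a|=\tau/V(s)$.
2. From a fresh batch, select the input $x_a$ maximizing $\operatorname{sign}(w_a)\,x\cdot(\sqrt A\,e+c(s)\nu^\perp)$.
3. Add $w_ax_a$ to $\nu$, and add $w_a^2$ to $s$.

Take the steps in pairs with opposite signs, keeping $|w_a|$ unchanged within a pair. Then $\sum w_a=0$, $\sum w_a^2\to1$ and $\max w_a^2=O(1/m)$. The number of steps is $\tau^{-2}(I(A,b)+o(1))<m$. Adding further inputs cannot increase the variance.

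Each selected input has component $\tau(1+o(1))$ along the chosen direction, in mean square. Its orthogonal part has a uniform direction. While $\nu$ stays bounded, the conditional mean increments of $\nu\cdot e$ and $\|\nu^\perp\|^2$ per unit of $s$ are, up to $o(1)$,
$$
\frac{\sqrt A\,V}{\sqrt{A+c^2\|\nu^\perp\|^2}}\qquad\text{and}\qquad 1+\frac{2c\|\nu^\perp\|^2V}{\sqrt{A+c^2\|\nu^\perp\|^2}}.
$$
The martingale parts have total variance $O(\tau^2)$. These Lipschitz equations have solution $(\sqrt A\,s,\varrho(s))$. Doob's and Gronwall's inequalities therefore give $\nu\cdot e\to\sqrt A$ and $\|\nu^\perp\|^2\to b$ at the end.

Let $X$ have the selected inputs as rows. Resampling each input's component along its chosen direction gives a matrix $\widetilde X$ with independent uniform rows and $\|X-\widetilde X\|_F^2=O(m\tau^2)=O(1)$. Since $m=o(d)$,
$$
\|X\|_{\rm op}=O(1),\qquad \sum_{a\ne a'}(x_a\cdot x_{a'})^2=O(1+m^2/d)=o(m).\tag{9}
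$$

**The predictor.** Let $g_a^{\rm tan}$ be the tangential part of $g_a$. Consider any set $S$ whose inner products with one another and with $e$ tend to zero. The covariance $\xi(x\cdot x')$ gives
$$
\frac1{|S|}\sum_{a\in S}(y_a+e\cdot g_a^{\rm tan})=f_0(e)+f_1(e)+E.\tag{10}
$$
Here $\mathbb EE^2=O(1/|S|)+o(1)$, and $E$ has vanishing covariance with $\sum_{p\ge2}f_p(e)$. Indeed, the off-diagonal covariances vanish for values of degree at least one and for derivatives of degree at least two.

Add $\sum_aw_a\,z\cdot g_a^{\rm tan}$ to (10), for a bounded vector $z$. We examine this sum by degree.

For degrees one and two, the tangential projection changes the coefficient tensor by a multiple of $\sum_aw_a(z\cdot x_a)x_a^{\otimes p}$. Its norm is $O(\max|w_a|)$ by (9). The degree-one tensor is therefore $o(1)$, since $\sum w_a=0$. The degree-two tensor is $z\nu^\top+\nu z^\top+o(1)$.

For the higher degrees, put $\rho_{aa'}=x_a\cdot x_{a'}$. The covariance between the derivatives at distinct inputs is
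$$
O\Big(\rho_{aa'}^2+|\rho_{aa'}|\big((z\cdot x_a)^2+(z\cdot x_{a'})^2\big)\Big).
$$
By (9), these terms contribute $o(1)$ after weighting. The diagonal terms and the noise contribute at most $\gamma_3\|z\|^2+o(1)$. The covariance with $\sum_{p\ge3}f_p(e)$ is $O(\max|w_a|\sum t_a^2)=o(1)$.

It follows that
$$
v(S)\le R_2+a_2\|ee^\top-z\nu^\top-\nu z^\top\|^2+\gamma_3\|z\|^2+o(1).
$$
We have $\|\nu\|^2\to\lambda$ and $(\nu\cdot e)^2/\|\nu\|^2\to r$. In an orthonormal basis of $\mathrm{span}(\nu,e)$ that starts along $\nu$, the terms after $R_2$ tend to
$$
a_2\Big[(r-2\sqrt\lambda z_1)^2+2\big(\sqrt{r(1-r)}-\sqrt\lambda z_2\big)^2+(1-r)^2\Big]+\gamma_3(z_1^2+z_2^2).
$$
The minimum over $z_1,z_2$ is $\Psi(r,\lambda)$. ∎

### A.7 Proof of Theorem 3

(a) All inner products tend to zero uniformly, so (10) gives $v(S)\le R_1+C/m+o(1)$. Theorem 1 for the random rule with $m=n$ gives $v([n])\ge R_1-o(1)$.

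(b) Theorem 1 gives $v_{\rm opt}\ge R_1-o(1)$. A random subset of size $m'$, with $d\ll m'\ll d^2$, shows that $v([n])\le R_2+o(1)$.

(c) Define $t_c\in(0,1)$ by $1-t_c^2=e^{-2c}$. From the latitude density, every fixed interval in $(-t_c,t_c)$ contains exponentially many latitudes with high probability.

The sequences $(s^p)_{p\ge0}$ with $|s|<t_c$ span a dense subspace of $\ell^2$ with weights $a_p$. Indeed, a sequence orthogonal to all of them defines a power series that vanishes on an interval. We can therefore choose finitely many $s_i$ and $c_i$ with
$$
\sum_pa_p\Big(1-\sum_ic_is_i^p\Big)^2<\epsilon/2.
$$
Take the $N$ inputs closest to each latitude $s_i$. Average their observed values, and combine the averages with weights $c_i$. Inner products between distinct selected inputs tend to the corresponding products $s_is_j$. The mean squared error thus tends to the displayed sum plus $O(1/N)$. A large fixed $N$ proves the first claim.

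For polynomially many nearest neighbors, the argument of Appendix A.1 gives $t_0\to t_c$ and $\Delta=O(1/d)$, with bounded empirical moments of the $z_a$. Choose a fixed $p$ such that $m\Delta^{2p-2}\to0$. The element $[(t-t_0)^p]_p$ has bounded norm and data vector $o(1)$. Its value at $e$ tends to $(1-t_c)^p>0$. Lemma 1, applied to a small fixed multiple of this element, proves the second claim. ∎
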